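\documentclass{llncs}
\usepackage{amsmath,amssymb}

\def\Z{\mathbf{Z}}
\def\C{\mathbf{C}}
\def\R{\mathbf{R}}
\def\N{\mathbf{N}}
\def\F{\mathbf{F}}
\def\EE{\mathbb{E}}
\def\one{\mathbf{1}}
\def\LL{\mathcal{L}}
\def\BB{\mathcal{B}}
\def\val{\mathrm{val}}

\begin{document}

\pagestyle{plain}

\mainmatter
\title{The discrete Farkas lemma has nearly optimal size for master systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The size of a discrete Farkas lemma}
\institute{}

\maketitle

\begin{abstract}
Lasserre's discrete Farkas lemma decides whether $Ax=b$ has a solution
$x\in\N^n$ by a linear program in which deleting a column of $A$ amounts to
setting the variables attached to that column to zero. We ask how small such a
program can be if it must answer correctly for every set of columns. For the
master system, whose columns are all the nonzero $a\in\N^m$ with $a\le b$, the
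lemma needs fewer than $P=\prod_i\binom{b_i+2}{2}$ variables. We prove that
$P^{1-o(1)}$ variables are necessary, uniformly in $m$ and $b$. This is
$b^{2-o(1)}$ for the master knapsack equation and $3^{m-o(m)}$ for set
partitioning. The coefficients may be arbitrary reals, the program need not
describe the integer hull, and the bound persists for second-order cone
programs. It follows from a bound for individual systems: if the columns are
distinct and differ from $b/3$, and every solution has coordinate sum $3$, then
the least number of variables is $f^{1\pm o(1)}$, where $f$ is the number of
solutions.
\end{abstract}

\section{Introduction}

Let $A\in\N^{m\times n}$ have columns $A_1,\ldots,A_n$, and let $b\in\N^m$. The
discrete Farkas lemma of Lasserre \cite{lasserre} says that the system
\begin{equation}
\label{system}
Ax\,=\,b,\qquad x\in\N^n,
\end{equation}
is solvable exactly when there are real polynomials $Q_j$ with nonnegative
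coefficients such that
\begin{equation}
\label{farkas}
z^b-1\,=\,\sum_{j=1}^nQ_j(z)\,(z^{A_j}-1).
\end{equation}
This is a linear program (LP) in the coefficients of the $Q_j$, and only the
monomials $z^\alpha$ with $\alpha+A_j\le b$ are needed in $Q_j$. The program is
large, and one would like to know whether a much smaller one could play the
same role.

For a single system the question is empty, since one of the programs $0=0$ and
$0=1$ gives the right answer. The interest of (\ref{farkas}) is that it treats
many systems at once: a column $A_j$ is deleted by setting $Q_j=0$. In
particular, let the {\it master system} with right-hand side $b$ have as columns
all the nonzero $a\in\N^m$ with $a\le b$. Its program (\ref{farkas}) has fewer
than
\begin{equation}
\label{Pb}
P(b)\,:=\,\prod_{i=1}^m\binom{b_i+2}{2}
\end{equation}
variables. After setting some of them to zero, it decides (\ref{system}) for
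{\it every} nonnegative integral matrix $A$.

We call {\it linear test} any LP in nonnegative variables, each attached to at
most one column of $A$, which decides in this way, for every set of columns,
whether (\ref{system}) has a solution supported on that set
(Definition \ref{def-test}).
\vspace{0.2cm}

{\bf Contribution}. We prove that every linear test for the master system has
at least
\[P(b)^{1-o(1)}\]
variables, where $o(1)$ tends to zero as $P(b)\to\infty$, uniformly in $m$ and
$b$ (Theorem \ref{th-master}). So for master systems the exponent in the size
of (\ref{farkas}) cannot be improved. The optimal size is $b^{2-o(1)}$ for the
knapsack equation $\sum_{j\le b}jx_j=b$. It is $3^{m-o(m)}$ for set
partitioning, where $b=(1,\ldots,1)$. The result uses no complexity hypothesis
and no bound on the coefficients of the test. It remains true when the
half-line $\R_+$ is replaced with arbitrary convex cones of dimension
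$P(b)^{o(1)}$, and hence for second-order cone programs.

We deduce this from a statement on individual systems (Theorem \ref{th-three}).
Suppose that the columns of $A\in\Z^{m\times n}$ are distinct and differ from
$b/3$, and that every solution of (\ref{system}) satisfies $\sum_jx_j=3$. If
there are $f$ solutions, then every linear test has at least $f^{1-o(1)}$
variables, whereas listing the solutions gives a test with at most $3f$. Thus,
however structured such a system may be, no test does much better than
enumeration.

Lower bounds for linear programs mostly concern {\it extended formulations}
\cite{yannakakis,fiorini}; for knapsack polytopes see Pokutta and Van Vyve
\cite{pokutta}, and Pelleriti and Pokutta \cite{pelleriti}. An extended
formulation of the integer hull gives a test. But a test may relax the hull
crudely and reject an infeasible set by an arbitrarily small margin, so those
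bounds do not transfer. Linear tests are a form of the monotone linear programs
of de Oliveira Oliveira and Pudl\'ak \cite{oliveira} and of the monotone
separation complexity of Hrube\v{s} \cite{hrubes}, who ask for superpolynomial
lower bounds for explicit functions (see also Part \cite{part}). Exponential
bounds are known for the special case of monotone span programs \cite{pitassi},
and Sheshadri \cite{sheshadri} treats circuits of linear programs in which the
bit length of the data is charged. Our question is different: it concerns the
exact exponent, for problems which have a test of size polynomial in $n$. We
know of no earlier result that determines it for master systems. Our lower
bounds never exceed $n^2$, and they do not decide whether (\ref{farkas}) is
optimal for a knapsack equation with $n$ much smaller than $b$.
\vspace{0.2cm}

{\bf Methodology}. We hash the columns into a finite vector space by a random
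linear map, and keep those which fall in a fixed sum-free set of small bias in
the sense of Naor and Naor \cite{naor}. With probability at least $1/2$ the
resulting set is infeasible. We show that a small test almost always accepts it.

A certificate of rejection is a linear relation among functions on the set of
solutions. We rescale these functions in the spirit of Lewis \cite{lewis} and
Forster \cite{forster}. We split them into a spread part and structured parts,
and pair them with a signed density, in the spirit of Chan et al. \cite{chan}
and G\"o\"os et al. \cite{goos}. Such a pairing leaves error terms, and here
there is no margin to absorb them. The main step is a recursion which treats
each error term as a new linear measurement of the certificate. A measurement
depends on only boundedly many linear combinations of the rows of the hash map,
so fresh randomness is available at every stage. After boundedly many stages,
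the norm of the certificate is at most half of itself.

\section{Notation and preliminary results}

We write $[n]=\{1,\ldots,n\}$, use a prime for transposition, and denote by
$\one_Y$ the indicator of a set or a point $Y$. For real or complex functions on
a finite set, $\langle g,h\rangle=\sum g(\tau)h(\tau)$ is the bilinear pairing,
$\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_1$ is the sum of the absolute
values. We put $0/0=0$. For a prime $p$, the characters of $\F_p^c$ are
$\chi_\xi(u)=\exp(2\pi\sqrt{-1}\,\xi'u/p)$, and functions on $\F_p^c$ are
expanded as $g=\sum_\xi\widehat g(\xi)\chi_\xi$. Every finite-dimensional normed
space has an {\it Auerbach basis}: a basis of unit vectors in which each
coordinate of a vector is bounded in absolute value by the norm of that vector.

\subsection{Tests}

Let $A\in\Z^{m\times n}$ and $b\in\Z^m$. A set $S\subseteq[n]$ is {\it feasible}
if (\ref{system}) has a solution with $x_j=0$ for all $j\notin S$.

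\begin{definition}
\label{def-test}
Consider a system with real coefficients
\begin{equation}
\label{test}
\sum_{r=1}^sM_r\,y_r\,=\,d,\qquad y_r\in K_r\subseteq\R^{t_r},\quad r=1,\ldots,s,
\end{equation}
where $t_r\ge1$, each $K_r$ is a convex cone containing $0$, and each block $r$
has a label $\iota(r)\in\{0,1,\ldots,n\}$. The system {\em accepts}
$S\subseteq[n]$ if it has a solution with $y_r=0$ whenever
$\iota(r)\notin S\cup\{0\}$. It is a {\em test} for $(A,b)$ if it accepts
exactly the feasible sets. Its {\em size} is $\sum_rt_r$ and its {\em width} is
$\max_rt_r$. It is {\em linear} if every $K_r$ is $\R_+$.
\end{definition}

The equations are not counted. Deleting a column, together with the blocks that
carry its label, leaves a test for the remaining columns.

\begin{proposition}[Lasserre \cite{lasserre}]
\label{prop-lasserre}
Let $b\in\N^m$ and the columns of $A\in\N^{m\times n}$ be nonzero. In
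(\ref{farkas}), keep the coefficients $Q_{j\alpha}$ with $\alpha+A_j\le b$, and
give $Q_{j\alpha}$ the label $j$. The result is a linear test for $(A,b)$.
\end{proposition}
\begin{proof}
Comparing coefficients, (\ref{farkas}) says that $(Q_{j\alpha})$ is a unit flow
from $0$ to $b$ along the arcs $\alpha\to\alpha+A_j$. The arcs with $j\in S$
carry such a flow if and only if they contain a path from $0$ to $b$, that is,
if and only if $S$ is feasible.\qed
\end{proof}

\subsection{Preliminary results}

The first lemma provides all the rescalings that we need.

\begin{lemma}
\label{lem-fix}
Let $I$ be a finite set. For $k\in I$ let $\theta_k>0$, and let
$\lambda_k:[0,1]^I\to[0,\infty)$ be lower semicontinuous, with $\lambda_k(z)=0$
whenever $z_k=0$. Then there are a point $z\in[0,1]^I$, a set $J\subseteq I$,
and a random point $Z\in[0,1]^I$ with finitely many values, such that
\[\lambda_k(z)\le\theta_k\ \ (k\in I),\qquad
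z_k=Z_k=1\ \ (k\notin J),\qquad
\EE\,\lambda_k(Z)=\theta_k\ \ (k\in J).\]
\end{lemma}
\begin{proof}
Fix an integer $M\ge1$. For $z\in[0,1]^I$, let $Z(z)$ be obtained by rounding
the coordinates of $z$ independently to the neighbouring multiples of $1/M$,
preserving their means. The function $\bar\lambda_k(z):=\EE\,\lambda_k(Z(z))$ is
continuous and vanishes when $z_k=0$. By Brouwer's theorem, the map whose $k$-th
coordinate is the point of $[0,1]$ nearest to $z_k+\theta_k-\bar\lambda_k(z)$
has a fixed point $z^M$. No coordinate of $z^M$ is zero. Hence
$\bar\lambda_k(z^M)\le\theta_k$ for all $k$, with equality if $z^M_k<1$.

Choose a subsequence $M\to\infty$ along which $J:=\{k\,|\,z^M_k<1\}$ is constant
and $z^M$ converges to a point $z$. For each $k$ and $M$, some value of $Z(z^M)$
satisfies $\lambda_k\le\theta_k$. These values converge to $z$, so
$\lambda_k(z)\le\theta_k$. Take $Z:=Z(z^M)$ for any $M$ in the subsequence.\qed
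\end{proof}

The second lemma is a variant of the modelling argument of Ruzsa \cite{ruzsa}.

\begin{lemma}
\label{lem-model}
Let $A\in\Z^{m\times n}$ have distinct columns, let $b\in\Z^m$, let $p\ge5$ be
prime, and let $D\ge1$ satisfy $(p/2)^D\ge n^2$. There are an injective map
$\psi:[n]\to\F_p^D$ and a partition of $[n]$ into at most $3^D$ classes with the
following property. For triples with $A_{j_1}+A_{j_2}+A_{j_3}=b$, the sum
$\psi(j_1)+\psi(j_2)+\psi(j_3)$ depends only on the classes of $j_1,j_2,j_3$.
\end{lemma}
\begin{proof}
Choose $\vartheta_1,\ldots,\vartheta_D$ independently and uniformly in
$[0,1)^m$. Write $p\,\vartheta_k'A_j=u_{jk}+v_{jk}$ with $u_{jk}\in\Z$ and
$0\le v_{jk}<1$. Put $\psi(j):=(u_{jk}\bmod p)_k$, and classify $j$ by
$(\lfloor3v_{jk}\rfloor)_k$.

Let $j\ne l$. If $\psi(j)$ and $\psi(l)$ agree in coordinate $k$, then
$\vartheta_k'(A_j-A_l)$ is within $1/p$ of an integer, which has probability
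$2/p$. So $\psi$ is injective with positive probability. For a triple as in the
statement, the integer $\sum_iu_{j_ik}=p\,\vartheta_k'b-\sum_iv_{j_ik}$ lies in
a half-open interval of length $1$ which depends only on the three classes.\qed
\end{proof}

The third lemma provides the sum-free set.

\begin{lemma}
\label{lem-U}
Let $p\ge5$ be prime and $T\ge1$ an integer. There are $c\ge1$ and
$U\subseteq\F_p^c$ such that, with $q:=p^c$:

{\rm (i)} $0\notin U+U+U$ and $|U|^3\le q/54$.

{\rm (ii)} For every subspace $E\subseteq\F_p^c$ of dimension at most $T$, there
is a function $\mu_E\ge0$ on $\F_p^c$ which vanishes outside $U$ and satisfies
\[\mu_E\,=\,1+\sum_{\xi\notin E}\widehat\mu_E(\xi)\,\chi_\xi,\qquad
|\widehat\mu_E(\xi)|\le\frac{p^{-2T}}{12}\quad(\xi\notin E).\]
\end{lemma}
\begin{proof}
Put $\beta:=p^{-3T}/36$. Sample $c^2$ points of $\F_p^c$ independently and
uniformly. Let $U$ be the set of sampled points, and let $\nu$ be the density of
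their empirical distribution with respect to the uniform one. By Hoeffding's
inequality, $|\widehat\nu(\xi)|\le\beta$ for all $\xi\ne0$, except with
probability at most $4p^c\exp(-c^2\beta^2/4)$. Since $p\ge5$, a sum of three
samples, with or without repetition, is uniform. So $0\in U+U+U$ has probability
at most $c^6/p^c$. For large $c$ we can therefore fix a sample which satisfies
(i) and the bound on $\widehat\nu$.

Given $E$, the function $g:=\sum_{\xi\in E}\widehat\nu(\xi)\chi_\xi$ is the
average of $\nu$ over the cosets of $E^\perp$, and $|g-1|\le p^T\beta\le1/2$.
Put $\mu_E:=\nu/g$. Its average on each coset is $1$, so $\widehat\mu_E(0)=1$
and $\widehat\mu_E$ vanishes on $E\setminus\{0\}$. For $\xi\notin E$ we have
$|\widehat\mu_E(\xi)|\le\beta+\max|1/g-1|\le3p^T\beta$.\qed
\end{proof}

\section{Main result}

We begin with systems whose solutions have three terms, and then deduce the
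result for master systems.

\subsection{The case of three-term solutions}

\begin{theorem}
\label{th-three}
For every $\varepsilon>0$ there are $\delta>0$ and $f_0$ with the following
property. Let $A\in\Z^{m\times n}$ and $b\in\Z^m$. Assume that the columns of
$A$ are distinct and differ from $b/3$, and that every solution of
(\ref{system}) satisfies $\sum_jx_j=3$. Let $f$ be the number of solutions.

{\rm (i)} There is a linear test for $(A,b)$ of size at most $3f$.

{\rm (ii)} If $f\ge f_0$, every test for $(A,b)$ of width at most $f^\delta$, and
in particular every linear test, has size at least $f^{1-\varepsilon}$.
\end{theorem}
The proof is in \S\ref{proofs}. The constants do not depend on $m$, on $n$, or
on the entries of $A$ and $b$. The condition $\sum_jx_j=3$ holds for every
knapsack equation whose coefficients lie strictly between $b/4$ and $b/2$.

\subsection{Discussion}
\label{discussion}

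(a) Several other models reduce to Definition \ref{def-test}.
\begin{itemize}
\item Suppose that $S$ is feasible exactly when a system $By\le g+C\one_S$ of
$k$ inequalities in free variables $y$ is solvable, where $C\ge0$. This is the
kind of program studied in \cite{oliveira}. Replace $\one_S$ with a vector
$u\ge0$, give $u_j$ the label $j$, and add the equations $u_j+\bar u_j=1$ with
$\bar u_j\ge0$. Introducing slacks and eliminating $y$ gives a linear test of
size $k+2n$.
\item In the same way, an extended formulation of the integer hull with $k$
inequalities gives a linear test of size $k+n$, in which $x_j$ has the label
$j$.
\item A monotone span program over $\R$ is a test with every $K_r=\R$.
\item A second-order cone can be written as a chain of cones of dimension at
most three, linked by equations (cf. \cite{bental}). So a test of size $R$ whose
cones are second-order cones of any dimensions gives a test of width at most $3$
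and size at most $3R$.
\end{itemize}

(b) Theorem \ref{th-three} also applies to the detection of triangles. Orient
the complete tripartite graph $K_{k,k,k}$ cyclically. Let $A$ be its node-arc
incidence matrix with a row of ones appended, and let $b=(0,\ldots,0,3)$. Then
$n=3k^2$, and the solutions are the $k^3$ triangles. So a linear test or a real
monotone span program that detects a triangle has size at least $k^{3-o(1)}$.
For monotone Boolean circuits, a bound of this order is due to Alon and Boppana
\cite{alon}.

(c) The restrictions cannot simply be dropped. Take $m=1$, the columns $b/3$ and
$b/3\pm4^l$ for $l\le k$, and let $b$ be a large multiple of $3$. There are
$k+1$ solutions, but a set is feasible exactly when it contains the column
$b/3$, so one variable suffices. Some bound on the width is needed, because the
cone over the integer hull gives a test of size $O(n)$. Finally, it matters that
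a missing column can only force variables to vanish. A program that can exploit
both the presence and the absence of a column can simulate Boolean circuits
(see \cite{yannakakis,hrubes}).

\subsection{Master systems}

\begin{theorem}
\label{th-master}
For every $\varepsilon>0$ there are $\delta>0$ and $P_0$ with the following
property. Let $m\ge1$ and $b\in\N^m$, and assume that $P:=P(b)\ge P_0$.

{\rm (i)} The master system with right-hand side $b$ has a linear test of size
less than $P$.

{\rm (ii)} Every test for this system of width at most $P^\delta$, and in
particular every linear test, has size at least $P^{1-\varepsilon}$.
\end{theorem}
\begin{proof}
The number of triples $(u,v,w)\in(\N^m)^3$ with $u+v+w=b$ is $P$. The variables
$Q_{j\alpha}$ of Proposition \ref{prop-lasserre} correspond to the triples
$(\alpha,A_j,b-\alpha-A_j)$ with $A_j\ne0$, which gives (i).

For (ii) we may assume that $\varepsilon<1$ and that every $b_i\ge1$. We claim
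that there is a linear form $\omega$ with $\omega(b)=1$ such that at least
$P/20$ triples have $\omega(u),\omega(v),\omega(w)>1/4$.

If $m\ge216$, take $\omega(a):=m^{-1}\sum_ia_i/b_i$. For a uniformly random
triple, the $m$ coordinates are independent, so $\omega(u)$ has mean $1/3$ and
variance at most $1/(4m)$. By Chebyshev's inequality and symmetry, the claimed
inequalities fail with probability at most $108/m\le1/2$. If $m<216$, take
$\omega(a):=a_i/b_i$, where $b_i$ is the largest coordinate of $b$. Then
$b_i\to\infty$ as $P\to\infty$, and the proportion of suitable triples tends to
$1/16$. This proves the claim.

Keep only the columns $a\ne b/3$ with $1/4<\omega(a)<1/2$. Every solution of the
remaining system has $\sum_jx_j=3$. Since $(k+1)^3\le\binom{k+2}{2}^2$ for all
$k\in\N$,
\begin{equation}
\label{fewcolumns}
\prod_{i=1}^m(b_i+1)\,\le\,P^{2/3},
\end{equation}
so at most $3P^{2/3}$ triples contain $b/3$. Hence the remaining system has
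$f\ge(P/20-3P^{2/3})/6\ge P/200$ solutions when $P$ is large. Apply Theorem
\ref{th-three} with $\varepsilon/2$, and halve the resulting $\delta$.\qed
\end{proof}

By (\ref{fewcolumns}), the terms $n$ and $2n$ in \S\ref{discussion}(a) are
negligible for master systems, so the bound $P^{1-o(1)}$ holds in all the models
listed there. In contrast, whether a given set is feasible can be decided in
time $b\,(\log b)^{O(1)}$ for the knapsack equation, by fast multiplication of
polynomials, and in time $2^mm^{O(1)}$ for set partitioning \cite{bjorklund}.
Tests of small width cannot match these algorithms.

\section{Proof of Theorem \ref{th-three}}
\label{proofs}

We first state and prove the main step, Proposition \ref{prop-flat}. In
\S\ref{conclusion} we bring an arbitrary small test into the form that it
requires.

\subsection{Flat families}

Let $X\subseteq[n]^3$ be a set of $N$ triples $\tau=(\tau_1,\tau_2,\tau_3)$, any
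two of which agree in at most one position. The {\it line} with direction $i$
and column $j$ is the set $\{\tau\in X\,|\,\tau_i=j\}$, provided that it is
nonempty. Lines of different directions are always regarded as different. Let
$\LL_i$ be the set of lines of direction $i$, let $\LL$ be the set of all lines,
and let $\ell_i(\tau)\in\LL_i$ be the line through $\tau$.

A {\it family} consists of finitely many subspaces $W_r\subseteq\R^X$ and, for
each line $\ell$, a space $V_\ell$ of real functions supported on $\ell$. Let
$\Pi_r$ be the orthogonal projection onto $W_r$, extended linearly to $\C^X$.
Put
\[a_r(\tau):=\|\Pi_r\one_\tau\|=\sup_{\varphi\in W_r}
\frac{|\varphi(\tau)|}{\|\varphi\|},\qquad\mbox{so that}\quad
\sum_{\tau\in X}a_r(\tau)^2=\dim W_r.\]
For $h\in\C^X$ and $i=1,2,3$, put
\[H_i(h)\,:=\,\|h\|^2+\sum_r\sum_{\ell\in\LL_i}\|\Pi_r(h\one_\ell)\|^2.\]
This is the square of a Hilbert norm, for which functions supported on different
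lines of $\LL_i$ are orthogonal. The family is {\it $\eta$-flat} if:
\begin{description}
\item[(F1)] $\sum_{\tau\in\ell}a_r(\tau)^2\le\eta$ for all $r$ and $\ell$;
\item[(F2)] $\sum_ra_r(\tau)^2\le\eta^3$ for all $\tau$;
\item[(F3)] for all $i$ and $\tau$ there is a real function $k_{i\tau}$,
supported on $\ell=\ell_i(\tau)$, such that $\langle k_{i\tau},v\rangle=v(\tau)$
for all $v\in V_\ell$, and $H_i(k_{i\tau})\le\eta^3$.
\end{description}
For $S\subseteq[n]$, an {\it $S$-relation} is an identity
\begin{equation}
\label{relation}
\sum_r\varphi_r+\sum_{\ell\in\LL}v_\ell\,=\,0,\qquad
\varphi_r\in W_r,\quad v_\ell\in V_\ell,
\end{equation}
in which every $\varphi_r\ge0$, and $v_\ell\ge0$ whenever the column of $\ell$
belongs to $S$.

\begin{proposition}
\label{prop-flat}
Let $p\ge5$ be prime, let $0<\gamma<1$, put $T:=\lceil4/\gamma\rceil+5$, and
take $c,U$ from Lemma \ref{lem-U}. Let $N$ be large enough in terms of $p$ and
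$\gamma$, and put $\eta:=N^{-\gamma}$. Consider an $\eta$-flat family with at
most $N$ spaces $W_r$, each of dimension at most $t$, where
$1\le t\le\eta^{-1/8}$. Let $\psi:[n]\to\F_p^D$ be injective, let $L$ be uniform
in $\F_p^{c\times D}$, and put
\[S_L\,:=\,\{j\in[n]\,|\,L\psi(j)\in U\}.\]
Then, with probability at least $3/4$, all the terms of every $S_L$-relation are
zero.
\end{proposition}

\subsection{Proof of Proposition \ref{prop-flat}}

For $\xi\in\F_p^c$ put $\chi_{\xi i}(\tau):=\chi_\xi(L\psi(\tau_i))$. For a
subspace $E\subseteq\F_p^c$, call a random object {\it $E$-measurable} if it is
determined by the vectors $\xi'L$, $\xi\in E$. Write $\EE_E$ for expectation
conditional on these vectors. If $\xi\notin E$, then $\xi'L$ is uniform and
independent of them. As $\psi$ is injective, for $\tau,\sigma\in X$ we get
\begin{equation}
\label{orth}
\EE_E\left[\chi_{\xi i}(\tau)\,\overline{\chi_{\xi i}(\sigma)}\right]\,=\,
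\begin{cases}1&\mbox{if }\tau_i=\sigma_i,\\0&\mbox{otherwise,}\end{cases}
\qquad\xi\notin E.
\end{equation}
In particular, the values of $\chi_{\xi i}$ at the points of a line outside
$\LL_i$ are conditionally orthonormal.
\vspace{0.2cm}

{\bf Step 1: probes}. Given a relation (\ref{relation}), put
$v_i:=\sum_{\ell\in\LL_i}v_\ell$. We measure relations with {\it probes} of four
types. Each probe $\pi$ has a weight $w(\pi)$, which does not depend on the
relation, and a value $\val(\pi)$, which does.
\begin{itemize}
\item A probe of type $0$ is a vector $e=(e_r)\ge0$. Its weight is $\|e\|^2$ and
its value is $\sum_re_r\|\varphi_r\|$.
\item A probe of type $i\in\{1,2,3\}$ is a function $h\in\C^X$. Its weight is
$\eta^{-2}H_i(h)$ and its value is $|\langle h,v_i\rangle|$.
\end{itemize}
In Steps 2--5 we fix a subspace $E$ with $\dim E<T$, and an $E$-measurable probe
$\pi$ of a given type. We construct its {\it children}, which are probes of much
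smaller expected weight whose values control that of $\pi$. All choices are made
by a fixed rule from $\pi$, so that they are $E$-measurable.
\vspace{0.2cm}

{\bf Step 2: the children}. If $\pi=e$ has type $0$, put
$G:=(\sum_re_r^2a_r^2)^{1/2}$ and $h:=0$. Otherwise $\pi=h$, and we put $G:=|h|$.
In both cases
\begin{equation}
\label{normG}
|h|\le G,\qquad\|G\|^2\le t\,w(\pi).
\end{equation}
We claim that for each $r$ there are a set $\BB_r$ of at most $1/(2\eta)$ lines
and a function $\omega_r:X\to[0,1]$, equal to $1$ off these lines, such that
\begin{equation}
\label{spread}
\|\nu\one_\ell\|_1\,\le\,6t\eta\,\|\nu\|_1\qquad
\mbox{for all }\nu\in\omega_rG\,W_r,\ \ell\in\LL.
\end{equation}
Indeed, for $z\in[0,1]^\LL$ put $\omega(\tau):=\prod_iz_{\ell_i(\tau)}$ and
\[\lambda_\ell(z)\,:=\,\sup_{\varphi\in W_r}
\frac{\|\omega G\varphi\one_\ell\|_1}{\|\omega G\varphi\|_1}.\]
This is a supremum of lower semicontinuous functions, and it vanishes when
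$z_\ell=0$. If $(\nu^k)$ is an Auerbach basis of $\omega GW_r$ for
$\|\cdot\|_1$, then $\lambda_\ell(z)\le\sum_k\|\nu^k\one_\ell\|_1$. Hence
$\sum_\ell\lambda_\ell(z)\le3t$ for every $z$. Lemma \ref{lem-fix}, with all
thresholds equal to $6t\eta$, gives (\ref{spread}) and a set $\BB_r:=J$ with
$6t\eta|J|\le3t$. This proves the claim.

Partition the union of the lines of $\BB_r$ into sets $X_{r\ell}\subseteq\ell$,
$\ell\in\BB_r$, some of which may be empty. If $\pi$ has type $i\ne0$, do this so
that $X_{r\ell}=\ell$ for $\ell\in\BB_r\cap\LL_i$. Define linear maps
$\Lambda_jg:=\sum_\tau g(\tau)k_{j\tau}$ for $j=1,2,3$. By (F3),
\begin{equation}
\label{reproduce}
\langle\Lambda_jg,v_j\rangle\,=\,\langle g,v_j\rangle.
\end{equation}
The children of $\pi$ are the following probes.
\begin{description}
\item[(a)] For all $\xi\notin E$, all directions $i\ne j$, and both choices
$g=G$ and $g=h$: the probe $\Lambda_j(g\chi_{\xi i})$ of type $j$.
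\item[(b)] For all $\xi\notin E$, all directions $i$, and both choices
$(g_r)_r=((1-\omega_r)G)_r$ and $(g_r)_r=(h)_r$: the probe of type $0$ with
coordinates
\[\tilde e_r\,:=\,\sum_{\ell\in\BB_r\setminus\LL_i}
\|\Pi_r(g_r\,\chi_{\xi i}\one_{X_{r\ell}})\|.\]
\item[(c)] If $\pi$ has type $i\ne0$: the probe of type $0$ with coordinates
\[\tilde e_r\,:=\,\sum_{\ell\in\BB_r\cap\LL_i}\|\Pi_r(h\one_\ell)\|.\]
\end{description}
There are at most $19q$ children, where $q=p^c$. The list of their indices and
types is not random. Those in (a) and (b) are $(E+\F_p\xi)$-measurable, and the
one in (c) is $E$-measurable.
\vspace{0.2cm}

{\bf Step 3: the weights of the children}. Every child $\tilde\pi$ satisfies
\begin{equation}
\label{contract}
\EE_E\,w(\tilde\pi)\,\le\,t\eta\,w(\pi)\,\le\,\eta^{1/2}w(\pi).
\end{equation}
For (a), two distinct triples either lie on different lines of $\LL_j$ or differ
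in position $i$. So all cross terms vanish, by orthogonality or by (\ref{orth}),
and
\[\EE_E\,H_j(\Lambda_j(g\chi_{\xi i}))\,=\,
\sum_\tau|g(\tau)|^2H_j(k_{j\tau})\,\le\,\eta^3\|G\|^2.\]
For (b), the Cauchy--Schwarz inequality, (\ref{orth}) and (F2) give
\[\EE_E\,\|\tilde e\|^2\,\le\,\frac1{2\eta}\sum_r\sum_\tau
|g_r(\tau)|^2a_r(\tau)^2\,\le\,\eta^2\|G\|^2.\]
In both cases (\ref{contract}) follows from (\ref{normG}). For (c), the
Cauchy--Schwarz inequality gives
$\|\tilde e\|^2\le H_i(h)/(2\eta)\le\eta\,w(\pi)$.
\vspace{0.2cm}

{\bf Step 4: good probes}. With $\mu_E$ from Lemma \ref{lem-U}, define functions
on $X$ by
\[\mu_i(\tau):=\mu_E(L\psi(\tau_i)),\qquad
\alpha_i:=\mu_i-1=\sum_{\xi\notin E}\widehat\mu_E(\xi)\,\chi_{\xi i}.\]
They are constant on each line of $\LL_i$, and $|\alpha_i|\le q$. Call $\pi$
{\it good} if
\begin{equation}
\label{good}
|\langle\nu,\alpha_i\rangle|\,\le\,\|\nu\|_1/6\qquad
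\mbox{for all }r,\ i,\mbox{ and }\nu\in\omega_rG\,W_r.
\end{equation}
We claim that
\begin{equation}
\label{badprob}
\Pr[\pi\mbox{ is not good}]\,\le\,3N\,(864\,q^3\eta^{1/2})^T.
\end{equation}
Fix $r$, $i$ and an Auerbach basis $(\nu^k)$ of $\omega_rGW_r$ for
$\|\cdot\|_1$. Call $\xi$ {\it large} if
$|\langle\nu^k,\chi_{\xi i}\rangle|>1/(12qt)$ for some $k$. This event is
$(E+\F_p\xi)$-measurable. If $F\supseteq E$ is a subspace and $\xi\notin F$,
then by (\ref{orth}) and (\ref{spread}),
\[\EE_F\,|\langle\nu^k,\chi_{\xi i}\rangle|^2\,=\,
\sum_{\ell\in\LL_i}\langle\nu^k,\one_\ell\rangle^2\,\le\,6t\eta.\]
So the conditional probability that $\xi$ is large is at most
$864q^2t^4\eta\le864q^2\eta^{1/2}$. Condition successively, and take a union
bound over at most $q^T$ tuples. It follows that, except with probability at most
$(864q^3\eta^{1/2})^T$, there are no $T$ large vectors which are linearly
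independent modulo $E$.

In that case at most $p^{2T}$ vectors are large. Let $\nu\in\omega_rGW_r$. By
Lemma \ref{lem-U}(ii), the large vectors contribute at most $\|\nu\|_1/12$ to
$|\langle\nu,\alpha_i\rangle|$. Every other vector satisfies
$|\langle\nu,\chi_{\xi i}\rangle|\le\|\nu\|_1/(12q)$, so together these also
contribute at most $\|\nu\|_1/12$. A union bound over $r$ and $i$ gives
(\ref{badprob}).
\vspace{0.2cm}

{\bf Step 5: the values of the children}. Fix $L$ such that $\pi$ is good, and
fix any $S_L$-relation. Let $\Gamma$ be the sum of the values of the children of
$\pi$. We claim that
\begin{equation}
\label{values}
\val(\pi)\,\le\,4q\,\Gamma.
\end{equation}
Since $\mu_E$ is supported on $U$, we have $\mu_jv_j\ge0$ everywhere. Pairing
(\ref{relation}) with $G\Delta$, where $\Delta:=1+\alpha_1+\alpha_2+\alpha_3$,
gives
\begin{equation}
\label{pair1}
\sum_r\langle G\varphi_r,\Delta\rangle+\sum_j\langle G,\mu_jv_j\rangle
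+\sum_{i\ne j}\langle G\alpha_i,v_j\rangle\,=\,0.
\end{equation}
Expand $\alpha_i$ in characters and use (\ref{reproduce}). This bounds the
absolute value of the last sum by the total value of the children (a).

For the first sum, put $\nu_r:=\omega_rG\varphi_r\ge0$. By (\ref{good}),
$\langle\nu_r,\Delta\rangle\ge\|\nu_r\|_1/2$. The remainder
$G\varphi_r-\nu_r$ is the sum over $\ell\in\BB_r$ of the nonnegative functions
$(1-\omega_r)G\varphi_r\one_{X_{r\ell}}$. If $\ell\in\LL_j$, write
$\Delta=\mu_j+\sum_{i\ne j}\alpha_i$. As $\mu_j\ge0$,
\[\langle(1-\omega_r)G\varphi_r\one_{X_{r\ell}},\Delta\rangle\,\ge\,
-\|\varphi_r\|\sum_{i\ne j}\sum_{\xi\notin E}
\|\Pi_r((1-\omega_r)G\chi_{\xi i}\one_{X_{r\ell}})\|.\]
Summed over $r$ and $\ell$, these losses are at most the total value of the
children (b). Hence (\ref{pair1}) yields
\begin{equation}
\label{positive}
\frac12\sum_r\|\nu_r\|_1+\sum_j\langle G,\mu_jv_j\rangle\,\le\,\Gamma,
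\end{equation}
where every term on the left is nonnegative.

Suppose that $\pi=e$ has type $0$. Then
$G\ge e_ra_r\ge e_r\varphi_r/\|\varphi_r\|$, so
$\nu_r\ge e_r\varphi_r^2/\|\varphi_r\|$ off the lines of $\BB_r$. By (F1), these
lines carry at most half of $\|\varphi_r\|^2$. Thus
$\|\nu_r\|_1\ge e_r\|\varphi_r\|/2$, and (\ref{positive}) gives
$\val(\pi)\le4\Gamma$.

Suppose that $\pi=h$ has type $i\ne0$. Pairing (\ref{relation}) with $h\alpha_i$
and using $\alpha_i=\mu_i-1$ gives
\begin{equation}
\label{pair2}
\langle h,v_i\rangle\,=\,\langle h,\mu_iv_i\rangle
+\sum_{j\ne i}\langle h\alpha_i,v_j\rangle
+\sum_r\langle h\alpha_i,\varphi_r\rangle.
\end{equation}
We bound the right-hand side in absolute value. The first term is at most
$\langle G,\mu_iv_i\rangle\le\Gamma$. The second is at most the total value of
the children (a). In the third, split $X$ into three parts for each $r$.
\begin{itemize}
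\item Off the lines of $\BB_r$ we have $|h|\varphi_r=\nu_r$. These parts
contribute at most $q\sum_r\|\nu_r\|_1\le2q\Gamma$.
\item On each line of $\BB_r\cap\LL_i$ the function $\alpha_i$ is constant.
These parts contribute at most $q$ times the value of the child (c).
\item On the sets $X_{r\ell}$ with $\ell\notin\LL_i$, expand $\alpha_i$ in
characters. These parts contribute at most the total value of the children (b).
\end{itemize}
Altogether $\val(\pi)\le\Gamma+2q\Gamma+q\Gamma$, which proves (\ref{values}).
\vspace{0.2cm}

{\bf Step 6: iteration}. Take as {\it roots} the coordinate vectors, as probes of
type $0$, and the functions $\one_\tau$, as probes of each of the types $1,2,3$.
There are at most $4N$ roots. They are $\{0\}$-measurable and, by (F2), have
weight at most $2\eta^{-2}$. The sum of their values is
\[B\,:=\,\sum_r\|\varphi_r\|+\|v_1\|_1+\|v_2\|_1+\|v_3\|_1.\]
Note that every probe satisfies $\val(\pi)\le B\sqrt{w(\pi)}$.

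Form $T$ generations of descendants of the roots. A probe in generation $k$ is
measurable for a fixed subspace of dimension at most $k$, so Steps 2--5 apply to
the generations $0,\ldots,T-1$. If all the probes in these generations are good,
then by (\ref{values}) every $S_L$-relation satisfies
\[B\,\le\,\Omega\,B,\qquad\mbox{where}\quad
\Omega:=(4q)^T\sum_{\pi\ {\rm in\ generation}\ T}\sqrt{w(\pi)}.\]
The random variable $\Omega$ does not depend on the relation. By
(\ref{contract}), Jensen's inequality and the choice of $T$,
\[\EE\,\Omega\,\le\,(4q)^T\cdot4N(19q)^T\cdot\sqrt2\,\eta^{T/4-1}
\,=\,O(\eta^{1/4}).\]
By (\ref{badprob}), the probability that some probe in the generations
$0,\ldots,T-1$ is not good is $O(N^2\eta^{T/2})=O(\eta)$. The implied constants
depend only on $p$ and $\gamma$. So for large $N$, with probability at least
$3/4$, all these probes are good and $\Omega\le1/2$. Then $B=0$ for every
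$S_L$-relation. Lines of one direction are disjoint, so every $v_\ell$ is zero
as well.\qed

\subsection{End of the proof of Theorem \ref{th-three}}
\label{conclusion}

For (i), give each solution one nonnegative variable for each column in its
support, labelled with that column. Require the variables of each solution to
be equal, and require these common values to add up to $1$.

For (ii) we may assume $\varepsilon<1$. Put $\gamma:=\varepsilon/20$ and
$\delta:=\gamma/16$, and fix a prime $p\ge5$ with
$2\log27/\log(p/2)\le\varepsilon/4$. Suppose that $f$ is large and that
(\ref{test}) is a test of size $R<f^{1-\varepsilon}$ and width $t\le f^\delta$.
\vspace{0.2cm}

{\bf The triples}. Delete the columns that occur in no solution. We claim that
now $n\le R$. Let $j$ belong to the support $S$ of a solution, and suppose that
$S\setminus\{j\}$ is feasible. Since $b/3$ is not a column, $S$ has three
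elements, say $S=\{j,k,l\}$, and after exchanging $k$ and $l$ if necessary,
$A_j+A_k+A_l=b=2A_k+A_l$. This is impossible because $A_j\ne A_k$. So the test
distinguishes $S$ from $S\setminus\{j\}$, and some block has the label $j$. This
proves the claim.

Apply Lemma \ref{lem-model} with $D:=\lceil2\log f/\log(p/2)\rceil$. There are
at most $27^D\le27f^{\varepsilon/4}$ triples of classes. So we can choose
classes $C_1,C_2,C_3$, not necessarily distinct, for which
\[X\,:=\,\{\tau\in C_1\times C_2\times C_3\,|\,
A_{\tau_1}+A_{\tau_2}+A_{\tau_3}=b\}\]
has $N\ge f^{1-\varepsilon/4}/27$ elements. As the columns are distinct, two
triples of $X$ agree in at most one position, and each line has at most
$n\le R$ points. Put $\eta:=N^{-\gamma}$. For large $f$ we have $N\ge\sqrt f$ and
$N^{1-5\gamma}\ge f^{1-\varepsilon/2}/27$, whence
\begin{equation}
\label{budget}
t\le\eta^{-1/8},\qquad
13\,t\,(R+1)\,\eta^{-4}\,\le\,26f^{1-\varepsilon}N^{5\gamma}\,<\,N.
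\end{equation}

{\bf The flat family}. For each $\tau\in X$ choose a solution $y(\tau)$ of
(\ref{test}) which shows that $\{\tau_1,\tau_2,\tau_3\}$ is accepted. Let
$Y_r\subseteq\R^X$ be spanned by the $t_r$ coordinates of $\tau\mapsto y_r(\tau)$.
Add an index $r=0$ with label $0$, and let $Y_0$ be the space of constants.

We introduce parameters $z_\tau\in[0,1]$ for $\tau\in X$, and
$z_{r\ell}\in[0,1]$ for $\ell\in\LL$ and $\iota(r)=0$. If $\iota(r)\ne0$, we fix
$z_{r\ell}:=0$ for the at most three lines with column $\iota(r)$, and
$z_{r\ell}:=1$ for the other lines. Define nonnegative multipliers
\begin{align*}
\rho_r(\tau)&:=z_\tau\prod_{j=1}^3z_{r\ell_j(\tau)},\\
\rho_{r\ell}(\tau)&:=\one_\ell(\tau)\,z_\tau\,(1-z_{r\ell})
\prod_{j<i}z_{r\ell_j(\tau)}\qquad(\ell\in\LL_i).
\end{align*}
By telescoping,
\begin{equation}
\label{split}
z_\tau\,=\,\rho_r(\tau)+\sum_{\ell\in\LL}\rho_{r\ell}(\tau).
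\end{equation}
Consider the family $W_r:=\rho_rY_r$ and $V_\ell:=\sum_r\rho_{r\ell}Y_r$. If
$\iota(r)\ne0$, the functions of $Y_r$ are supported on the lines with column
$\iota(r)$, so $W_r=\{0\}$.

We choose the parameters by Lemma \ref{lem-fix}. Let $\kappa_i(\tau)$ be the
minimum of $H_i(k)$ over the real functions $k$ supported on
$\ell=\ell_i(\tau)$ with $\langle k,v\rangle=v(\tau)$ for all $v\in V_\ell$. The
minimum exists because $k=\one_\tau$ qualifies and $H_i(k)\ge\|k\|^2$. To the
parameters $z_{r\ell}$ and $z_\tau$ associate the functions
\[\lambda_{r\ell}:=\sum_{\tau\in\ell}a_r(\tau)^2,\qquad
\lambda_\tau:=\sum_ra_r(\tau)^2+\sum_{i=1}^3\kappa_i(\tau),\]
with thresholds $\eta$ and $\eta^3$ respectively. Each of them vanishes when its
own parameter is zero.

We check lower semicontinuity. For real $k$, the quantity
\[\|\Pi_rk\|^2\,=\,\sup_{g\in Y_r}
\frac{\langle k,\rho_rg\rangle^2}{\|\rho_rg\|^2}\]
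is lower semicontinuous in $(z,k)$, and hence so are $a_r(\tau)^2$ and $H_i(k)$.
The constraints defining $\kappa_i(\tau)$ are closed in $(z,k)$, because $V_\ell$
is spanned by a fixed list of functions that depend continuously on $z$. Along a
convergent sequence of parameters on which $\kappa_i(\tau)$ is bounded, the
minimizers are bounded and have a convergent subsequence. Therefore
$\kappa_i(\tau)$ is lower semicontinuous too.

Lemma \ref{lem-fix} now gives $z$, $J$ and $Z$, and the family at $z$ is
$\eta$-flat. We claim that
\begin{equation}
\label{nonzero}
\rho_0\,\ne\,0\quad\mbox{at }z.
\end{equation}
Let $J_1$ consist of the pairs $(r,\ell)$ in $J$, and $J_2$ of the triples $\tau$
in $J$. For all values of the parameters,
$\sum_\ell\lambda_{r\ell}=3\dim W_r$. Taking expectations at $Z$, we get
$|J_1|\le3(R+1)/\eta$, and at most $3/\eta$ pairs in $J_1$ have $r=0$.

Next, the orthogonal projection of $\one_\tau$ onto $V_{\ell_i(\tau)}$ is a
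candidate for $\kappa_i(\tau)$. Writing $\Pi_{V_\ell}$ for the projection onto
$V_\ell$, we obtain for $\ell\in\LL_i$
\[\sum_{\tau\in\ell}\kappa_i(\tau)\,\le\,
\dim V_\ell+\sum_r\mathrm{tr}(\Pi_r\Pi_{V_\ell})\,\le\,
\dim V_\ell+\sum_r\sum_{\tau\in\ell}a_r(\tau)^2.\]
Hence $\sum_\tau\lambda_\tau\le4(R+1)+\sum_\ell\dim V_\ell$ for all values of the
parameters. Since $\rho_{r\ell}=0$ when $z_{r\ell}=1$, at every value of $Z$ we
have $\sum_\ell\dim V_\ell\le3R+t|J_1|$. Taking expectations gives
$\eta^3|J_2|\le10t(R+1)/\eta$.

At $z$ we have $\rho_0(\tau)=1$, unless $\tau\in J_2$ or $\tau$ lies on a line
$\ell$ with $(0,\ell)\in J_1$. The number of exceptions is at most
$10t(R+1)\eta^{-4}+3R/\eta$, which is less than $N$ by (\ref{budget}). This
proves (\ref{nonzero}).
\vspace{0.2cm}

{\bf An infeasible set}. By (\ref{budget}), Proposition \ref{prop-flat} applies
to the family at $z$ and the map $\psi$ of Lemma \ref{lem-model}. Put
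\[S\,:=\,S_L\cap(C_1\cup C_2\cup C_3).\]
Consider the triples $(j_1,j_2,j_3)$ in $C_1\cup C_2\cup C_3$ with
$A_{j_1}+A_{j_2}+A_{j_3}=b$. By Lemma \ref{lem-model}, the sum
$\sigma=\psi(j_1)+\psi(j_2)+\psi(j_3)$ takes at most $27$ values. Every solution
of (\ref{system}) has three terms, so if $S$ is feasible then
$L\sigma\in U+U+U$ for one of these values. By Lemma \ref{lem-U}(i), this is
impossible for $\sigma=0$, and it has probability at most $1/54$ for
$\sigma\ne0$. Thus $S$ is infeasible with probability at least $1/2$. Fix $L$
such that $S$ is infeasible and the conclusion of Proposition \ref{prop-flat}
holds.
\vspace{0.2cm}

{\bf The contradiction}. The test rejects $S$. Hence $d$ is not in the cone
generated by the finitely many vectors $M_ry_r(\tau)$ with $\tau\in X$, $r\ge1$
and $\iota(r)\in S\cup\{0\}$. By the classical Farkas lemma there is a vector
$u$ with $u'd=-1$ such that the functions
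\[g_r(\tau)\,:=\,u'M_r\,y_r(\tau),\qquad g_r\in Y_r,\]
are nonnegative whenever $\iota(r)\in S\cup\{0\}$. With $g_0:=1$, equation
(\ref{test}) gives $\sum_{r\ge0}g_r=0$. Multiplying by $z_\tau$ and using
(\ref{split}), we get
\[\sum_r\rho_rg_r+\sum_{\ell\in\LL}\Big(\sum_r\rho_{r\ell}\,g_r\Big)\,=\,0.\]
Each $\rho_rg_r\in W_r$ is nonnegative if $\iota(r)=0$, and zero otherwise. The
term in parentheses lies in $V_\ell$, and it involves only indices $r$ whose
label is $0$ or the column of $\ell$. That column belongs to
$C_1\cup C_2\cup C_3$, so the term is nonnegative whenever the column is in
$S_L$. This identity is therefore an $S_L$-relation. But its term
$\rho_0g_0=\rho_0$ is nonzero by (\ref{nonzero}), which contradicts the choice
of $L$.\qed

\end{document}
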